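# Template curve estimation: the asymptotic bias under the full reparameterization group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template estimated by registering noisy data is asymptotically biased. For finite-dimensional groups of isometries, Miolane, Holmes and Pennec showed that the bias is quadratic in the noise, and they left the infinite-dimensional case open. We solve it for closed curves registered by least squares over all reparameterizations, with no penalty. The quadratic law fails. Under white noise of level $s$, the estimate moves against the curvature vector of the template by an amount of order $s^{4/3}$, and the constant is an Airy integral. A single formula covers every number of sample points and describes the passage from exponent $2$ to exponent $4/3$. It holds when the candidate templates have equicontinuous curvature. If their curvature is only bounded, the estimate also grows ripples as large as the bias. We remove the leading bias with one additional estimation, without knowing the law of the reparameterizations.

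## Introduction

The outline of a cell, the section of an organ and the cycle traced by a walking limb are recorded as ordered lists of noisy points. The order is reliable, but the $j$-th point of one subject need not correspond to the $j$-th point of another. To compute a mean curve, one lets the points slide along a candidate template while keeping their order, and then refits the template. Sliding semilandmarks [4] and dynamic time warping [16] are built on this idea.

Sliding also fits part of the noise, and averaging more subjects does not undo this. How large is the resulting error? The sliding group has infinite dimension, so the known expansion does not apply. For densely sampled curves, we find that the error is of a larger order than that expansion suggests.

### Related work

**Finite-dimensional shape spaces.** Miolane, Holmes and Pennec [15] consider an isometric Lie group action and Gaussian noise of standard deviation $\sigma$. They obtain the bias $-\frac{\sigma^2}{2}H+O(\sigma^4)$, where $H$ is the mean curvature vector of the template's orbit, and correct it by bootstrap. They ask for an infinite-dimensional version and anticipate a larger effect.

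**Infinite-dimensional shape spaces.** Inconsistency for signals was observed in [1] and studied in [3]. Devilliers, Allassonnière, Trouvé and Pennec [8, 9] prove it for isometric actions on Hilbert spaces, bound the bias, and show that it is asymptotically linear for large noise. For non-isometric actions they prove inconsistency when the noise is large enough. Recent work on elastic means [5] still refers to [15] for small noise. We know of no earlier exact small-noise law for a diffeomorphism group.

**Principal curves.** Ignoring the order of the points leads to principal curves. Hastie and Stuetzle [12] found their curvature bias of order $\sigma^2$. Duchamp and Stuetzle [10] showed that planar principal curves are saddle points of the fitting criterion. Theorem 3 below quantifies a related instability for ordered data.

**Order-restricted inference.** Registration to a straight template is isotonic regression. Solving that problem one level at a time is classical [2, 11], as are its cube-root fluctuations [14]. For a curved template the solutions at different levels can be incompatible. Overcoming this is the main step of our proof.

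### Contributions and outline

**Contributions.** First, we expand the registration cost to the order that decides the bias, and deduce the bias of its global minimizer, uniformly in the number of sample points. Second, we show that the regularity assumption on the candidate templates is sharp. Third, we give a correction valid in every sampling regime.

**Outline.** Section 1 sets up the model. Section 2 states the results on the bias, and Section 3 corrects it. Section 4 gives orders of magnitude. Complete proofs are in the appendices.

## 1. Geometrization of template curve estimation

### 1.1. The shape space of closed curves

The objects are oriented closed curves in $\mathbb R^m$, $m\ge2$. A *shape* is an orbit of the group $\mathrm{Diff}_+(S^1)$ of reparameterizations. We represent a shape $Z$ by its arclength parameterization, with period $\ell_Z$, unit tangent $T_Z$ and curvature vector $H_Z=T_Z'$.

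For $K\ge1$, let $Q_K$ be the set of shapes such that $T_Z$ is $K$-Lipschitz and
$$|Z|\le K,\qquad \ell_Z\le K,\qquad |Z(a)-Z(a')|\ge K^{-1}\operatorname{dist}(a-a',\ell_Z\mathbb Z).$$
Convergence of shapes in $C^j$ refers to constant-speed parameterizations with suitable origins. The set $Q_K$ is compact in $C^1$.

### 1.2. The generative model

**Step 1: the shape.** The template $Y$ is a smooth simple closed curve, with length $L$ and curvature vector $H=H_Y$.

**Step 2: the parameterization.** Draw an increasing map $g$ with $g(t+1)=g(t)+L$, and set $f=Y\circ g$. The law of $g$ is arbitrary, except that for some constant $A$,
$$A^{-1}\le g'\le A,\qquad |g''|+|g'''|\le A.$$

**Step 3: the measurement.** We observe $k\ge3$ points
$$X_j=f(t_j)+\sigma\xi_j,\qquad t_j=(j+U)/k,\qquad 0\le j<k.$$
The $\xi_j$ are standard Gaussian vectors, the phase $U$ is uniform on $[0,1]$, and all variables are independent. Set
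$$\mu=\frac1k\sum_j\delta_{t_j},\qquad W=\frac1{\sqrt k}\sum_j\xi_j\delta_{t_j},\qquad s=\frac{\sigma}{\sqrt k}.$$
The observation is then
$$dX=f\,d\mu+s\,dW.\tag{1}$$
We also allow $k=\infty$. In that case $\mu$ is Lebesgue measure on the circle, $W$ is white noise, and $s$ is the given parameter.

Our small parameter is
$$r=\min(\sigma,s^{2/3}),\qquad\text{with } r=s^{2/3}\text{ if }k=\infty.$$
The limit $r\to0$ includes small noise at fixed $k$, dense sampling at fixed $\sigma$, and small white noise.

### 1.3. Estimating the template

A *registration* to $Z$ is a nondecreasing map $\psi$ with $\psi(t+1)=\psi(t)+\ell_Z$. Its cost is
$$\mathcal C(Z,\psi)=\int|Z\circ\psi-f|^2d\mu-2s\int\langle Z\circ\psi-f,dW\rangle,$$
where integrals are over one period. For finite $k$, this is $\frac1k\sum_j|X_j-Z(\psi(t_j))|^2$ minus a term independent of $(Z,\psi)$. For $k=\infty$ it is the usual least-squares contrast. The infimum over $\psi$ is unchanged if only diffeomorphisms are allowed.

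The estimator minimizes the average registered cost of $n$ independent observations over a compact class $\mathcal S\subset Q_K$. As $n\to\infty$, its limit points minimize
$$F(Z)=\mathbb E\inf_\psi\mathcal C(Z,\psi)$$
over $\mathcal S$ (Appendix A). This is the Fréchet criterion, called the pre-variance in [9] when the action is not isometric. From now on, $\hat Y$ is any global minimizer of $F$ over $\mathcal S$.

## 2. Quantification of the asymptotic bias

For $Z$ close to $Y$, let $Z(\pi(y))$ be the point of $Z$ nearest to $Y(y)$. The displacement and the change of tangent are
$$h(y)=Z(\pi(y))-Y(y),\qquad \theta(y)=T_Z(\pi(y))-T_Y(y).$$
We define $\operatorname{Bias}(\hat Y,Y)$ to be the field $h$ of $\hat Y$. The norm $\|\cdot\|$ is that of $L^2([0,L])$.

### 2.1. The example of a circle

Let $Y$ be a circle of radius $R$ centred at the origin. If $|u|=|f|=R$, then $|(1+\eta)u-f|^2=\eta^2R^2+(1+\eta)|u-f|^2$. Hence, for $\eta>-1$,
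$$F((1+\eta)Y)=\eta^2R^2+(1+\eta)F(Y).$$
The number $-F(Y)\ge0$ is the cost saved by fitting the noise. The best concentric circle has radius $R+|F(Y)|/(2R)$. So the bias is half the saving times the curvature. In general we must compute a local saving and control every competing shape.

### 2.2. The general case

Let $\beta$ be a two-sided standard Brownian motion, and let $V$ be independent and uniform on $[-1,1]$. Define
$$c_*=\mathbb E\max_{t\in\mathbb R}\Big(\beta(t)-\frac{t^2}2\Big),\qquad
\Phi(x)=2x\,\mathbb E\max_{j\in\mathbb Z}\Big(\beta(j)-\frac{x\,j(j+V)}2\Big).$$
By [7] and [13, Theorem 2.1],
$$c_*=\frac{2^{-1/3}}{2\pi i}\int_{\mathbb R}\frac{y\,dy}{\operatorname{Ai}(iy)^2}=0.99619\ldots$$
The function $\Phi$ is positive and continuous on $(0,\infty)$. Appendix B shows that
$$\Phi(x)\to1\quad(x\to\infty),\qquad \Phi(x)\sim2c_*x^{2/3}\quad(x\to0).\tag{2}$$
Set
$$\Lambda(v)=\frac{\sigma^2}{2v}\,\Phi\Big(\frac v{k\sigma}\Big)\quad(k<\infty),\qquad \Lambda(v)=c_*s^{4/3}v^{-1/3}\quad(k=\infty).$$
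Let $v(y)=g'(g^{-1}(y))$ be the random speed at which a subject passes through $Y(y)$. Finally, set
$$\rho(y)=\mathbb E\,v(y)^{-1},\qquad w(y)=\mathbb E\,\Lambda(v(y)),\qquad b=-\frac w\rho\,H.\tag{3}$$
Here $\rho$ is the density of sample points along $Y$. By (2), $w\asymp r^2$ and $\|b\|\asymp r^2$.

**Theorem 1 (expansion of the criterion).** *Let $Y\in Q_K$. As $r\to0$ and $Z\in Q_K$ tends to $Y$ in $C^1$, uniformly in $k\in\{3,\dots,\infty\}$,*
$$F(Z)-F(Y)=\int_0^L\rho\,\big(|h-b|^2-|b|^2\big)\,dy+\mathcal R+o\big(r^4+\|h\|^2\big),$$
*where $|\mathcal R|\le C(r^2\|\theta\|^2+r^3\|\theta\|)$. For $k=\infty$ the expansion holds with $\mathcal R=-\frac43\int w|\theta|^2dy$.*

*Proof.* See Appendix C. ∎

The proof shows that each unit of length of the candidate saves about $2w$ by fitting noise. Registration therefore rewards length, and the first variation of length is curvature.

**Theorem 2 (the bias).** *Let $\mathcal S\subset Q_K$ be compact in $C^2$ and contain a $C^\infty$-neighbourhood of $Y$. As $r\to0$, uniformly in $k\in\{3,\dots,\infty\}$, we have $\hat Y\to Y$ in $C^2$ and*
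$$\|\operatorname{Bias}(\hat Y,Y)-b\|=o(r^2).$$
*That is, with errors in $L^2$,*
$$\operatorname{Bias}(\hat Y,Y)=-\frac{\sigma^2}2\,\frac{\mathbb E\big[v^{-1}\Phi\big(v/(k\sigma)\big)\big]}{\mathbb E[v^{-1}]}\,H+o(r^2)\tag{4}$$
*for finite $k$, and under white noise*
$$\boxed{\operatorname{Bias}(\hat Y,Y)=-c_*\,s^{4/3}\,\frac{\mathbb E[v^{-1/3}]}{\mathbb E[v^{-1}]}\,H+o(s^{4/3}).}\tag{5}$$

*Proof.* See Appendix D. ∎

For example, $\mathcal S$ can consist of all curves of $Q_K$ whose curvature vector is Hölder with constant $K$ and a fixed positive exponent, with $K$ large enough.

The argument $v/(k\sigma)$ of $\Phi$ is the spacing of the points divided by the noise. It separates two regimes.

- If $k\sigma\to0$, the points slide independently. Formula (4) becomes $-\frac{\sigma^2}2H$, of the form found in [12, 15].
- If $k\sigma\to\infty$, the order constraint is active. Formula (4) becomes (5), with $s^{4/3}=\sigma^{4/3}k^{-2/3}$.

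In both cases the estimate is a short step of backward curve shortening, at a rate that can vary along the curve.

### 2.3. Limitations and extensions

**Beyond equicontinuous curvature.** A bound on curvature cannot replace compactness in $C^2$.

**Theorem 3 (ripples).** *Let $k=\infty$, $\mathcal S=Q_K$, and $Y\in Q_{K'}$ with $K'<K$. As $s\to0$, we have $\hat Y\to Y$ in $C^1$, and $s^{-4/3}(\operatorname{Bias}(\hat Y,Y)-b)$ tends weakly to zero in $L^2$. However, there are $c,C>0$ such that, for small $s$,*
$$cs^{4/3}\le\|\operatorname{Bias}(\hat Y,Y)-b\|\le Cs^{4/3},\qquad \|H_{\hat Y}\circ\pi-H\|\ge c.$$

*Proof.* See Appendix E. ∎

Thus (5) still gives the local average of the error, but the curvature of the estimate is inconsistent.

**Beyond curves.** On a connected closed manifold of dimension at least two, diffeomorphisms move any $k$ distinct points to any $k$ others. Unpenalized registration is then nearest-point projection, and denser sampling does not change the criterion. Penalized registration of surfaces and images is not treated here.

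**Beyond reparameterizations.** Our curves lie in a common frame and share one shape. We do not treat additional rigid motions, shape variability, or the elastic metric.

## 3. Correction of the bias

The bootstraps of [15] can ignore the law of $g$, because the action there is isometric. Formula (5) depends on this law. We instead degrade the observed data, following the simulation-extrapolation idea of Cook and Stefanski [6].

The substitution $(k,\sigma)\mapsto(k/2,2\sigma)$ preserves the argument of $\Phi$. It therefore multiplies $b$ by exactly $4$, in every regime. We assume that the noise level is known, and that $k\ge6$ is even or infinite.

**Algorithm 1: correction by thinning and extrapolation.**

1. Compute $\hat Y$ from the data.
2. In each observation keep either the even or the odd points, by a fair coin, and add independent Gaussian noise of variance $3\sigma^2$. If $k=\infty$, add white noise of level $\sqrt7\,s$ instead.
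3. Compute the estimate $\hat Y^+$ from the degraded data.
4. Replace each point $z$ of $\hat Y$ by $z+\frac13(z-z^+)$, where $z^+$ is its nearest point on $\hat Y^+$.

**Theorem 4.** *Under the assumptions of Theorem 2, and for $n=\infty$, let $\tilde Y(y)$ be the point that Algorithm 1 produces from $\hat Y(\pi(y))$. Then $\|\tilde Y-Y\|=o(r^2)$.*

*Proof.* The degraded data follow model (1), with a uniform phase and with $b$ replaced by $4b$. Theorem 2 gives $h=b+o(r^2)$ and $h^+=4b+o(r^2)$ in $L^2$. Each displacement is normal to its own curve, and the two tangents differ by $o(1)$ uniformly. So (A.2) gives $z^+=Y+h^++o(|h|)$ for $z=Y+h$. Hence $\tilde Y-Y=\frac13(4h-h^+)+o(|h|)$. ∎

When $k\sigma\to\infty$ and $8$ divides $k$, keeping every eighth point from a random start multiplies $b$ by $4+o(1)$. The same proof then gives a correction that does not require $\sigma$.

## 4. Application: orders of magnitude

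Consider a circle of radius $R$ traversed at constant speed. In the dense regime, the leading relative error on the radius is
$$c_*(2\pi)^{2/3}\,(\sigma/R)^{4/3}k^{-2/3}\approx3.39\,(\sigma/R)^{4/3}k^{-2/3}.$$
If one registers only by a planar rotation, [15] gives $(\sigma/R)^2/(2k)$.

For $\sigma/R=0.2$ and $k=1000$, these leading terms are about $0.4\%$ and $0.002\%$. An average of $n$ perfectly registered curves has relative standard error $0.63\%/\sqrt n$. The bias reaches this size with a handful of subjects under reparameterization, against about $10^5$ under rotation. These figures evaluate asymptotic formulas and are not simulations.

## Conclusion

For closed curves modulo all reparameterizations, the template bias is governed by the curvature of the template itself. Its order under white noise is $s^{4/3}$, which confirms, for curves, the larger effect anticipated in [15]. The ratio of point spacing to noise decides between this law and the quadratic one. One extrapolation removes the leading term in either case.

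## Appendix A. Notation and elementary facts

Constants $c,C$ may depend on $Y,A,K,m$, but not on $k$, $Z$ or the noise level. We take $r$ small, so that $s\le r$. We extend $\mu$ and $W$ periodically and write $\ell=\ell_Z$. The integral $\int_\alpha^\tau$ is over $(\alpha,\tau]$ if $\tau\ge\alpha$, and is minus the integral over $(\tau,\alpha]$ otherwise.

**The noise term.** For a Lipschitz $\ell$-periodic curve $q$ and a registration $\psi$, Fubini's theorem gives
$$\int_0^1\langle q\circ\psi,dW\rangle=\langle q(\psi(0)),W((0,1])\rangle+\int_{\psi(0)}^{\psi(0)+\ell}\big\langle q'(a),W(\{t\in(0,1]:\psi(t)>a\})\big\rangle\,da.$$
For $k=\infty$ the left side is a pathwise Stieltjes integral, and this formula shows that it is continuous under almost everywhere convergence of $\psi$. For finite $k$, only the values at the $t_j$ matter. In either case diffeomorphisms approximate the cost of any registration.

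Let $W^*$ be the supremum of $|W(I)|$ over intervals $I\subset(0,1]$. By Lévy's inequality it has Gaussian tails, uniformly in $k$. The formula gives
$$\Big|\int\langle q\circ\psi,dW\rangle\Big|\le\big(\sup|q|+\operatorname{length}(q)\big)W^*.\tag{A.1}$$
Thus $\inf_\psi\mathcal C(Z,\psi)$ is $C(1+sW^*)$-Lipschitz in $Z$ for the $C^1$ distance. It follows that $F$ has minimizers on compact classes. The uniform law of large numbers gives the assertion of Section 1.3.

**Nearest points.** Let $Z\in Q_K$ and let $\delta_0$ be small in terms of $K$. The points of $Z$ within $\delta_0$ of a point $x$ lie on a single short arc. On that arc, $a\mapsto\langle T_Z(a),Z(a)-x\rangle$ has derivative in $[\frac12,\frac32]$. So if $|Z(a)-x|\le\delta_0$, the nearest point $Z(a_x)$ is unique and
$$|a-a_x|\le2\,|\langle T_Z(a),Z(a)-x\rangle|.\tag{A.2}$$
For $Z$ close to $Y$ in $C^1$, the map $\pi$ is therefore increasing and bi-Lipschitz, with $\pi(y+L)=\pi(y)+\ell$.

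We have $h'=\pi'\,T_Z\circ\pi-T_Y$, so $\langle\theta,h'\rangle=\frac12(1+\pi')|\theta|^2$. Differentiating $\langle T_Z\circ\pi,h\rangle=0$ gives, almost everywhere,
$$\pi'-1=-\langle H+\theta',h\rangle-\tfrac12|\theta|^2=-\langle H,h\rangle-\langle\theta,h\rangle'+\tfrac12\pi'|\theta|^2.\tag{A.3}$$
Here $\theta'=\pi'H_Z\circ\pi-H$ is bounded. In particular, $\pi'\to1$ uniformly as $Z\to Y$. Integration by parts also gives
$$\|\theta\|^2\le2\int\langle\theta,h'\rangle\le2\|\theta'\|\,\|h\|\le C\|h\|.\tag{A.4}$$

## Appendix B. Preliminaries: the problem at one level

Let $B(\tau)$ be the integral from $0$ to $\tau$ of a scalar white noise on $\mathbb R$ with intensity $\mu$. This noise is not periodic. Let $P(\tau)=\int_0^\tau t\,d\mu(t)\ge0$. Expectations include the phase $U$, which makes the law of $\mu$ translation invariant.

### B.1. Parabolic drift

We have
$$\Lambda(v)=-\mathbb E\min_{\tau\in\mathbb R}\big(vP(\tau)+sB(\tau)\big).\tag{B.1}$$
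For $k=\infty$ this is Brownian scaling. For finite $k$, the increments of $vP+sB$ are $\frac\sigma k\big(x(j+U)+\zeta_j\big)$, with $x=v/(k\sigma)$ and $\zeta_j$ standard normal. Summing them, with $V=2U-1$, gives (B.1).

We now prove (2). By scaling,
$$\frac{\Phi(x)}{2x^{2/3}}=\mathbb E\max_{t\in x^{2/3}\mathbb Z}\Big(\beta(t)-\tfrac12t(t+x^{2/3}V)\Big).$$
As $x\to0$ this tends to $c_*$, by dominated convergence with the bound $\max_t(\beta(t)-t^2/2+|t|/2)$.

As $x\to\infty$, the drifts at $|j|\ge2$ are at least $xj^2/4$, and one of the drifts at $j=\pm1$ is at least $x/2$. Up to an exponentially small expected error, the maximum is thus the sum of the positive parts at $j=\pm1$. Each contributes $2\int_0^x\mathbb E(\zeta_0-y)_+dy\to\frac12$ to $\Phi$.

### B.2. Localization of minimizers

Put $c_0=1/(4A)$. Let $x(\tau)$ be the largest distance from $0$ to a point of $\operatorname{supp}\mu$ in the interval of integration between $0$ and $\tau$. It is $0$ if there is no such point, and $|\tau|$ if $k=\infty$. Define
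$$D=\sup\{x(\tau):c_0P(\tau)\le s|B(\tau)|\}.$$
Suppose a drift vanishes at $0$ and is at least $c_0P$. Then every minimizer $\tau$ of the drift plus $sB$, on an interval containing $0$, satisfies $x(\tau)\le D$. Consequently
$$|\tau|\le D+\tfrac1k,\qquad P(\tau)\le D\big(D+\tfrac1k\big),\qquad\Big|\int_0^\tau t^2d\mu\Big|\le D^2\big(D+\tfrac1k\big).\tag{B.2}$$

**Lemma 5.** *For $x\ge r$, $\mathbb P(D>x\mid U)\le Ce^{-cx^2/r^2}$. For $j\ge1$, $\mathbb E[D^j(D+1/k)]\le C_jr^{j+1}$.*

*Proof.* Suppose $x(\tau)\in(x,2x]$. The interval between $0$ and $\tau$ has mass between $\frac12(x+1/k)$ and $2(x+1/k)$. The mean distance of this mass to $0$ is at least $x/2$. So $P(\tau)\ge x(x+1/k)/4$.

By Lévy's inequality, the probability that some such $\tau$ satisfies $c_0P\le s|B|$ is at most $C\exp(-cx^2(x+1/k)/s^2)$. The definition of $r$ gives $r^2(r+1/k)\ge s^2$. Summing over $x,2x,4x,\dots$ proves the first claim.

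The event $0<D\le2x$ requires a point of $\operatorname{supp}\mu$ within $2x$ of $0$. This condition depends only on $U$ and has probability at most $\min(1,4kx)$. Since $(x+1/k)\min(1,kx)\le2x$, the part $x<D\le2x$ of the expectation is at most $C_jx^{j+1}e^{-cx^2/r^2}$. Likewise the part $D\le r$ is at most $C_jr^{j+1}$. Sum over $x=r,2r,4r,\dots$ ∎

### B.3. Curved drift

Fix $g$ and a time $t_0$, and write $f'(t_0)=vu_0$ with $|u_0|=1$. For a unit vector $u$ with $|u-u_0|\le1$, set
$$\Gamma_u(\tau)=\int_0^\tau\langle u,f(t_0+t)-f(t_0)\rangle\,d\mu(t).$$
Fix $\delta\le1/(4AK)$, independent of $g,t_0,u$, so small that $\Gamma_u\ge c_0P$ on $[-\delta,\delta]$. Define
$$M(u,t_0)=-\mathbb E\min_{|\tau|\le\delta}\big(\Gamma_u(\tau)+sB(\tau)\big).$$

**Lemma 6.** *Write $\alpha=|u-u_0|$. Uniformly in $g$ and $t_0$:*

1. *$\Lambda$ is $Cr^2$-Lipschitz on $[A^{-1},A]$.*
2. *$M(u_0,t_0)=\Lambda(v)+O(r^3)$.*
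3. *$|M(u,t_0)-M(u_0,t_0)|\le C(r^2\alpha^2+r^3\alpha)$.*
4. *If $k=\infty$ and $r,\alpha\to0$, then $M(u,t_0)-M(u_0,t_0)=\frac16\Lambda(v)\alpha^2+o(r^2\alpha^2+r^3\alpha)$.*

*Proof.* If $\tau_0$ minimizes a function $G$ and $\tau_1$ minimizes $G+\Delta$, then
$$\Delta(\tau_1)\le\min(G+\Delta)-\min G\le\Delta(\tau_0).\tag{B.3}$$
With (B.1), (B.2) and Lemma 5, this gives claim 1.

Next, $\Gamma_{u_0}-vP=O(|\int_0^\tau t^2d\mu|)$. This gives claim 2 in the same way, once the minimum in (B.1) is restricted to $|\tau|\le\delta$. The restriction matters only if $D\ge\delta$. Splitting $D$ dyadically and applying Cauchy–Schwarz and Lemma 5 bounds its effect by $Ce^{-c/r^2}$.

For claim 3, use $\langle u-u_0,u_0\rangle=-\alpha^2/2$ to write
$$\Delta=\Gamma_u-\Gamma_{u_0}=-\tfrac12v\alpha^2P+O\Big(\alpha\Big|\int_0^\tau t^2d\mu\Big|\Big),$$
and apply (B.3) again.

For claim 4, substitute $\tau=rx$. Then $r^{-2}sB(rx)$ is a standard Brownian motion $\beta(x)$, and
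$$r^{-2}\Delta(rx)=-\tfrac14v\alpha^2x^2+\tfrac r6\langle u-u_0,f''(t_0)\rangle x^3+O(\alpha r^2x^4).$$
To prove uniformity, it suffices to consider sequences with $r,\alpha\to0$ and $v\to v_\infty$, using the same $\beta$ throughout.

Both rescaled drifts converge locally uniformly to $v_\infty x^2/2$. Both rescaled minimizers are bounded by $D/r$, which now depends only on $\beta$ and has Gaussian tails. They therefore converge, with all moments, to the almost surely unique minimizer $x_\infty$ of $v_\infty x^2/2+\beta(x)$; see [13, 14] for uniqueness.

Symmetry gives $\mathbb Ex_\infty^3=0$. By (B.3), $\frac12\mathbb Ex_\infty^2$ is the derivative of $-c_*v^{-1/3}$ at $v_\infty$, namely $\frac13c_*v_\infty^{-4/3}$. Substituting these two moments into (B.3) proves claim 4. ∎

## Appendix C. Proof of Theorem 1: expansion of the criterion

Let $Z$ be close to $Y$. Until Section C.4 we condition on $g$. The noiseless registration is $p=\pi\circ g$, with $c\le p'\le C$. Put $t_a=p^{-1}(a)$. We first prove that, uniformly,
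$$\mathbb E\Big[\inf_\psi\mathcal C(Z,\psi)-\mathcal C(Z,p)\Big]=-2\int_0^\ell M(T_Z(a),t_a)\,da+o(r^4).\tag{C.1}$$

### C.1. Slicing the cost

Call $\tau(a)$ a *cut* of $\psi$ at level $a$ if $\{\psi>a\}$ and $(\tau(a),\infty)$ agree $\mu$-almost everywhere. Thus $t_a$ is a cut of $p$.

Integrate the derivative of the cost at time $t$ from $p(t)$ to $\psi(t)$. Then use Fubini's theorem and invariance under $(t,a)\mapsto(t+1,a+\ell)$. This gives
$$\mathcal C(Z,\psi)-\mathcal C(Z,p)=2\int_0^\ell\Psi_a(\tau(a))\,da,\qquad
\Psi_a(\tau)=\int_{t_a}^\tau\langle T_Z(a),\,dX-Z(a)\,d\mu\rangle.\tag{C.2}$$
The vector $f(t_a)-Z(a)$ is orthogonal to $T_Z(a)$. So we may replace $Z(a)$ by $f(t_a)$ in $\Psi_a$, and
$$\mathbb E\min_{|\tau-t_a|\le\delta}\Psi_a(\tau)=-M(T_Z(a),t_a).\tag{C.3}$$

### C.2. Lower bound

**Lemma 7.** *For each small $\delta'>0$ there is $\eta>0$ with the following property. If $\int|Z\circ\psi-Z\circ p|^2d\mu\le\eta$, then, after subtracting a multiple of $\ell$ from $\psi$, we have $|\psi-p|\le\delta'$ on $\operatorname{supp}\mu$.*

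*Proof.* The periodic function $e=\psi-p$ satisfies $\int\operatorname{dist}(e,\ell\mathbb Z)^2d\mu\le K^2\eta$. Also $e(t')\ge e(t)-C(t'-t)$ for $t'>t$.

Suppose its oscillation on $\operatorname{supp}\mu$ is at least $\delta'/2$. Within one period, $e$ must descend through an interval of length $\delta'/10$ lying at distance at least $\delta'/10$ from $\ell\mathbb Z$. The times spent in that interval have mass at least $\delta'/(10C)-1/k$. For $k\ge k_0=20C/\delta'$ and small $\eta$, this is impossible. So the oscillation is below $\delta'/2$. Some value of $e$ is within $\delta'/2$ of $\ell\mathbb Z$, and the claim follows.

If $3\le k<k_0$ and $\eta$ is small, each $e(t_j)$ is within $\delta'$ of a multiple $i_j\ell$. Between consecutive points, $e$ decreases by at most $p(t_{j+1})-p(t_j)\le\ell-2c/3<\ell-2\delta'$. Hence $(i_j)$ is nondecreasing. Being periodic, it is constant. ∎

Suppose that $sW^*$ and $\sup|h|$ are below a small constant. By (A.1), Lemma 7 applies to every $\psi$ whose cost is at most that of $p$. For small $\delta'$, the cuts of such a $\psi$ can be chosen within $\delta$ of $t_a$. Then (C.2) is at least $2\int_0^\ell\min_{|\tau-t_a|\le\delta}\Psi_a\,da$.

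The condition on $sW^*$ fails with probability at most $Ce^{-c/s^2}$, and all costs are bounded by $C(1+sW^*)$. With (C.3), this proves the inequality $\ge$ in (C.1).

### C.3. Upper bound

The minimizers of $\Psi_a$ need not be ordered in $a$, because each level sees the noise in a different direction. We construct processes that have the same individual laws and ordered minimizers.

**Splitting the noise.** Condition also on $U$, and divide the circle into blocks.

- If $ks\le2$, each atom of $\mu$ is a block.
- If $ks>2$, the blocks are $\lfloor1/s\rfloor$ equal arcs. In this case $r=s^{2/3}$, and each block has length at most $2s$ and mass at most $3s$.

In both cases there are at most $2/s$ blocks, each of mass at least $s/2$. On a block $J$, set $\bar W=W(J)/\mu(J)$ and $dW^\circ=dW-\bar W\,d\mu$. Choose $t_J\in J$, put $T_J=T_Z(p(t_J))$, and decompose
$$dW^\circ=T_J\,dS+dW^\perp,\qquad dS=\langle T_J,dW^\circ\rangle.$$
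The centred Gaussian objects $\bar W$, $S$ and $W^\perp$ are independent. Define
$$d_a(t)=\langle T_Z(a),f(t)+s\bar W(t)-Z(a)\rangle,\qquad\tilde\Psi_a(\tau)=\int_{t_a}^\tau\big(d_a\,d\mu+s\,dS\big).$$
For each fixed $a$, the measure $\langle T_Z(a),\bar W\rangle\,d\mu+dS$ is a scalar white noise on the circle with intensity $\mu$. Indeed, its block means and its residuals are independent and have the required laws. Hence $\tilde\Psi_a$ has the same law as $\Psi_a$.

Let $\tilde\tau(a)$ be the smallest minimizer of $\tilde\Psi_a$ on $[t_a-\delta,t_a+\delta]$.

**The minimizers are ordered.** The event $\mathcal G=\{\max s|\bar W|\le1/(4K)\}$ fails with probability at most $Cs^{-1}e^{-c/s}$. On $\mathcal G$, suppose that $a<a'$ and $\tilde\tau(a')<\tilde\tau(a)$. Both minimizers then lie in both windows. With $I=(\tilde\tau(a'),\tilde\tau(a)]$, optimality gives
$$\int_Id_a\,d\mu\le0\le\int_Id_{a'}\,d\mu.$$
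For $t\in I$ and $z\in[a,a']$, we have $|t-t_z|\le\delta$. Hence
$$|f(t)+s\bar W(t)-Z(z)|\le A\delta+\sup|h|+\frac1{4K}\le\frac3{4K},$$
and so
$$\partial_zd_z(t)=\langle H_Z(z),f(t)+s\bar W(t)-Z(z)\rangle-1\le-\tfrac14.$$
Thus $d_{a'}<d_a$ on $I$, which forces $\mu(I)=0$.

Since $\tilde\tau(a+\ell)=\tilde\tau(a)+1$, the map $\tilde\psi(t)=\sup\{a:\tilde\tau(a)<t\}$ is a registration. On $\mathcal G$, it has $\tilde\tau(a)$ as a cut for almost every $a$. We use $\tilde\psi$ on $\mathcal G$, and $p$ otherwise.

**The cost of this registration.** We have
$$\Psi_a(\tau)-\tilde\Psi_a(\tau)=s\int_{t_a}^\tau\langle T_Z(a),dW^\perp\rangle-\frac s2\int_{t_a}^\tau|T_Z(a)-T_J|^2\,dS.$$
This vanishes if $ks\le2$. Otherwise, evaluate it at $\tau=\tilde\tau(a)$ and multiply by $1_{\mathcal G}$.

The first term has mean zero, because $W^\perp$ is independent of $\tilde\tau$ and $\mathcal G$.

In the second term, complete blocks contribute zero, since $S(J)=0$. At most two partial blocks remain. They contribute at most
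$$Cs\,\big(|\tilde\tau(a)-t_a|+s\big)^2S^*,$$
where $S^*$ is the supremum of $|S(I)|$ over subintervals of blocks. Gaussian maximal inequalities give $\mathbb E(S^*)^2\le Cs\log(1/s)$. Since $1/k<s\le r$, Lemma 5 and (B.2) give $\mathbb E|\tilde\tau(a)-t_a|^4\le Cr^4$. The expected error is therefore at most
$$Cr^2s^{3/2}\sqrt{\log(1/s)}=Cr^{17/4}\sqrt{\log(1/s)}=o(r^4).$$

Finally, $\tilde\Psi_a$ also satisfies (C.3). Inserting $1_{\mathcal G}$ in that expectation changes it by $o(r^4)$, by Cauchy–Schwarz. Substitution into (C.2) proves the inequality $\le$ in (C.1).

### C.4. Gathering the terms

The uniform phase gives $\mathbb E\,\mathcal C(Z,p)=\int\rho|h|^2dy$. Average (C.1) over $g$ and substitute $a=\pi(y)$. With $M_Z(y)=\mathbb E\,M(T_Z(\pi(y)),g^{-1}(y))$, we obtain
$$F(Z)=\int\rho|h|^2-2\int M_Z\,\pi'+o(r^4).$$
Subtracting the same formula for $Z=Y$ gives
$$F(Z)-F(Y)=\int\rho|h|^2-2\int M_Y(\pi'-1)-2\int(M_Z-M_Y)\pi'+o(r^4).$$

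By Lemma 6, $M_Y=w+O(r^3)$ and $|w'|\le Cr^2$. By (A.3) and (A.4), $\int|\pi'-1|\le C\|h\|$. So replacing $M_Y$ by $w$ in the second term costs $O(r^3\|h\|)=o(r^4+\|h\|^2)$. Then (A.3) gives
$$-2\int w(\pi'-1)=2\int w\langle H,h\rangle-2\int w'\langle\theta,h\rangle-\int w\pi'|\theta|^2.$$
The middle term is $o(r^2\|h\|)$, because $\theta\to0$ uniformly. Moreover, $\rho|h|^2+2w\langle H,h\rangle=\rho(|h-b|^2-|b|^2)$. The expansion follows, with
$$\mathcal R=-\int w\pi'|\theta|^2-2\int(M_Z-M_Y)\pi'.$$
Claim 3 of Lemma 6 gives the bound on $\mathcal R$. For $k=\infty$, claim 4 and $\pi'\to1$ give
$$\mathcal R=-\tfrac43\int w|\theta|^2+o(r^2\|\theta\|^2+r^3\|\theta\|).$$
By (A.4), this last error is $o(r^4+\|h\|^2)$. ∎

## Appendix D. Proof of Theorem 2: the bias

### D.1. The global minimizer converges

This step uses only $Y\in\mathcal S\subset Q_K$. Let $F_0(Z)=\mathbb E\inf_\psi\int|Z\circ\psi-f|^2d\mu$. By (A.1), $|F-F_0|\le Cs$. Since $F(\hat Y)\le F(Y)\le0$, we get $F_0(\hat Y)\to0$.

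Let $Z_0$ be a $C^1$ limit of a subsequence of minimizers. The functions $F_0$ are Lipschitz for the uniform distance, uniformly in $k$. So $F_0(Z_0)\to0$ along this subsequence. But
$$F_0(Z_0)\ge\int\rho(y)\operatorname{dist}(Y(y),Z_0)^2dy,$$
so the image of $Z_0$ contains that of $Y$. Both are simple closed curves, hence the images coincide.

Suppose that their orientations are opposite. Let $q=\lfloor k/3\rfloor/k\in[\frac15,\frac13]$, with $q=\frac13$ if $k=\infty$. The points $f(t),f(t+q),f(t+2q)$ are uniformly separated and positively ordered on $Y$. The corresponding values of $Z_0\circ\psi$ are weakly in the opposite cyclic order. So at least one of the three errors exceeds a constant $c$. The measure $\mu$ is invariant under translation by $q$, and integration gives $F_0(Z_0)\ge c^2/3$. This is a contradiction. Thus $\hat Y\to Y$ in $C^1$.

### D.2. The leading term

Compactness of $\mathcal S$ upgrades the convergence to $C^2$. Whenever $Z\to Y$ in $C^2$, we have $\|\theta'\|\to0$, and (A.4) gives $\|\theta\|^2=o(\|h\|)$. Using $r^3\|h\|^{1/2}\le r^4+\|h\|^2$, Theorem 1 becomes
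$$F(Z)-F(Y)=\int\rho\,(|h-b|^2-|b|^2)+o(r^4+\|h\|^2).\tag{D.1}$$

The functions $w/(\rho r^2)$ are uniformly bounded and uniformly Lipschitz. Mollify them at a fixed scale $\eta$ and multiply by $-H$. This produces normal fields $\varphi$ with $\sup|r^2\varphi-b|\le C\eta r^2$. Each derivative of $\varphi$ is bounded independently of $r$ and $k$.

For small $r$, the curve $Y+r^2\varphi$ belongs to $\mathcal S$. By (A.2), its displacement is $r^2\varphi+O(r^4)$. Comparing it with $\hat Y$ in (D.1) shows that the displacement $h$ of $\hat Y$ satisfies
$$\int\rho|h-b|^2\le C\eta^2r^4+o(r^4+\|h\|^2).$$
Since $\rho\ge A^{-1}$ and $\|h\|^2\le2\|h-b\|^2+Cr^4$, we get $\limsup r^{-2}\|h-b\|\le C\eta$. Let $\eta\to0$. The argument applies to every sequence of parameters with $r\to0$, which proves uniformity in $k$. ∎

## Appendix E. Proof of Theorem 3: ripples

Here $r^2=s^{4/3}$, and $w/r^2$ and $b/r^2$ do not depend on $r$. Section D.1 gives $\hat Y\to Y$ in $C^1$. Since $Y\in Q_{K'}$, a curve sufficiently $C^1$-close to $Y$ lies in $Q_K$ as soon as its curvature is at most $K$.

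### E.1. Ripples lower the cost

Choose a smooth unit normal field $\nu$ along $Y$. For $m=2$, rotate $T_Y$. For $m\ge3$, normalize the normal component of a fixed vector that is nowhere tangent to $Y$.

Let $\lambda=(K-K')/2$, take $\varphi$ as in Section D.2, and choose $\omega\in(2\pi/L)\mathbb N$ with $\omega r\to\Omega>0$. Consider the curve
$$y\mapsto Y(y)+r^2\varphi(y)+\lambda\omega^{-2}\cos(\omega y)\,\nu(y).$$
Its curvature is at most $K'+\lambda+O(r)$, so its shape $Z$ lies in $Q_K$. By (A.2),
$$h=r^2\varphi+\lambda\omega^{-2}\cos(\omega y)\nu+O(r^3),\qquad\theta=-\lambda\omega^{-1}\sin(\omega y)\nu+O(r^2).$$
Theorem 1 and the Riemann–Lebesgue lemma give
$$\frac{F(Z)-F(Y)+\int\rho|b|^2}{r^4}\longrightarrow\int\rho\Big|\varphi-\frac b{r^2}\Big|^2+\frac{\lambda^2}2\int\Big(\frac\rho{\Omega^4}-\frac{4w}{3r^2\Omega^2}\Big).$$
The limit is negative if we take $\Omega$ large and then $\eta$ small. The fields of the minimizer $\hat Y$ therefore satisfy
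$$\int\rho|h-b|^2-\tfrac43\int w|\theta|^2\le-cr^4+o(r^4+\|h\|^2).$$

With $\|\theta\|^2\le C\|h\|$, this first gives $\|h\|\le Cr^2$, and then $\|\theta\|^2\ge cr^2$. By (A.4), $\|\theta'\|\ge c$. Since $\pi'\to1$, this is the claim on curvature. Also
$$cr^2\le\int\langle\theta,h'\rangle=-\int\langle\theta',h-b\rangle+\int\langle\theta,b'\rangle\le C\|h-b\|+o(r^2).$$
Both bounds on $\|h-b\|$ follow.

### E.2. The weak limit

Let $\varphi$ now be any fixed smooth normal field, viewed as a function on the image of $Y$. Let $\Pi$ be the nearest-point projection onto $Y$, which is smooth near $Y$. For a constant $N$, define
$$Z=\hat Y+r^2\varphi(\Pi\hat Y)-Nr^2(\hat Y-\Pi\hat Y).$$
On $Y$, the differential $D\Pi$ is the tangential projection and $D^2\Pi(T_Y,T_Y)=H$. Differentiating with respect to the arclength of $\hat Y$ gives
$$Z'=T_{\hat Y}+r^2\big(O(1)+N\,o(1)\big),$$
$$Z''=(1-Nr^2)H_{\hat Y}+Nr^2H(\Pi\hat Y)+r^2\big(O(1)+N\,o(1)\big),$$
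where the $O(1)$ terms do not depend on $N$. Since $|H|\le K'<K$, a large fixed $N$ ensures $Z\in Q_K$ for small $r$.

By (A.2), the fields of $Z$ are $h+r^2\varphi+o(r^2)$ and $\theta+O(r^2)$. Minimality of $\hat Y$ and Theorem 1 give
$$0\le2r^2\int\rho\langle h-b,\varphi\rangle+r^4\int\rho|\varphi|^2+o(r^4).$$
Replace $\varphi$ by $\pm\eta\varphi$, and let $r\to0$ and then $\eta\to0$. This yields $\int\rho\langle h-b,\varphi\rangle=o(r^2)$.

The tangential part of $h-b$ is $\langle h,T_Y\rangle=-\langle h,\theta\rangle$, which is $o(r^2)$ in $L^2$. Since $r^{-2}(h-b)$ is bounded in $L^2$, it converges weakly to zero. ∎
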